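\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\Order}{\mathrm{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\symmdiff}{\mathbin{\triangle}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}{Problem}
\newtheorem{Algorithm}{Algorithm}

\title{Finding Submodularity Hidden in a Quadratic Function:\\
A Nearly Tight Deterministic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
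Let $f$ be a submodular function on an $n$-element set, and let $g(X)=f(X\symmdiff S)$ for an unknown set $S$.
A {\em canonical set} of $g$ is a set $T$ for which $X\mapsto g(X\symmdiff T)$ is submodular.
Nakashima, Yamauchi, Kijima and Yamashita found one deterministically with $\Order(n)$ oracle calls when $f$ is strictly submodular, and asked about other classes.
This paper determines the deterministic complexity for {\em quadratic} submodular functions, up to a polylogarithmic factor.
If the graph of quadratic terms has at most $c$ connected components ($1\le c\le n$), then every deterministic algorithm needs $\Omega(cn/\log^{33}n)$ calls in the worst case.
This holds even when $f$ is the cut function of an {\em unweighted simple graph} plus an unknown constant.
We also show that $\Order(cn+n\log n)$ calls suffice deterministically, and that $\Order(n\log n)$ calls suffice for a bounded-error randomized algorithm.
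For $c=n$, the gap between the two models is nearly quadratic.
The main tool is a rounding theorem for the kernel of an arbitrary $\{0,\pm1\}$-matrix whose columns outnumber its rows by a polylogarithmic factor.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\subsection{SD-transformation of a submodular function}
Let $V$ be a set of $n$ elements. For $f\colon 2^V\to\R$ and $X,Y\subseteq V$, put
\[
 \Phi_f(X,Y)=f(X)+f(Y)-f(X\cup Y)-f(X\cap Y).
\]
The function $f$ is {\em submodular} if $\Phi_f$ is nonnegative, and {\em strictly submodular} if $\Phi_f$ is moreover positive on all incomparable pairs.
For $S\subseteq V$, let $\sigma_S(X)=X\symmdiff S$.
The function $f\circ\sigma_S$ is called the {\em symmetric difference transformation} ({\em SD-transformation}) of $f$ by $S$.
It only exchanges ``in'' and ``out'' for the elements of $S$, but it usually destroys submodularity.
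Nakashima, Yamauchi, Kijima and Yamashita~\cite{NYKY} introduced the problem of undoing it.

\begin{problem}\label{prob:CS}
Given a value oracle of $g=f\circ\sigma_S$, where the submodular function $f$ and the set $S$ are unknown, find a {\em canonical set}, i.e., a set $T\subseteq V$ such that $g\circ\sigma_T$ is submodular.
\end{problem}

They proved that exponentially many oracle calls are needed in general, and gave a deterministic algorithm with $2n$ calls for strictly submodular $f$.
They asked which other classes admit an efficient algorithm.

\subsection{Quadratic submodular functions}
A natural first class to try consists of the {\em quadratic} functions
\begin{equation}\label{eq:quad}
 f(X)=b_0+\sum_{v\in X}b_v-\sum_{\{u,v\}\in\binom{X}{2}}w_{uv}.
\end{equation}
Such a function is submodular if and only if all $w_{uv}\ge0$.
Its {\em inequality graph} $G_f$, in the terminology of~\cite{NYKY}, has an edge $uv$ whenever $w_{uv}\ne0$.
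The basic example is the cut function $\cut_H$ of a simple graph $H$ on $V$, whose inequality graph is $H$.

A quadratic submodular function is strict exactly when $G_f$ is complete.
For any other graph, Problem~\ref{prob:CS} can still be solved by reading all coefficients of $g$ with $\Order(n^2)$ calls.
A canonical set is determined by the signs of the coefficients on a spanning forest, and a spanning forest is found deterministically with $\Order(n\log n)$ calls to an untransformed cut function~\cite{Harvey}.
Thus one may expect the linear bound of~\cite{NYKY} to extend to this class with little loss.

\subsection{Contribution}
This paper shows that it does not.
Let $D(n,c)$ be the least worst-case number of calls of a deterministic algorithm that solves Problem~\ref{prob:CS} for all quadratic submodular $f$ such that $G_f$ has at most $c$ components.
We prove that
\[
 \Omega\!\left(\frac{cn}{\log^{33}n}\right)\le D(n,c)\le \Order(cn+n\log n)
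 \qquad(1\le c\le n)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}).
The lower bound holds already when $f$ is the cut function of an unweighted simple graph plus an unknown constant.
Thus the result of~\cite{NYKY} extends from complete graphs to connected graphs at the cost of a logarithmic factor, and each further component costs about $n$ calls.
For $c=n$, reading all coefficients is nearly optimal.
In contrast, a randomized algorithm with error probability $1/n$ needs only $\Order(n\log n)$ calls for every $c$.

\paragraph{Idea of the lower bound.}
The adversary answers $0$ to every call.
After $d$ calls, the consistent coefficient vectors form the kernel of a $\pm1$-matrix with $d$ rows and $N=\binom n2$ columns.
When $d\ll N/\log N$, the pigeonhole principle gives a nonzero $\{0,\pm1\}$-vector in the kernel.
However, we need such a vector $z$ with $z_{uv}\in\{0,s_us_v\}$ for a single $s\in\{\pm1\}^V$.
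Only $2^{n-1}$ of the $2^N$ orthants are available, and each of them can be excluded by one call.

We find a real kernel vector close to $(s_us_v/2)_{uv}$ for a random $s$, and round it to an integer vector {\em without leaving the kernel}.
The rounding (Theorem~\ref{thm:round}) is the main part of the paper, and has three steps.
First, we delete few coordinates and pass to a sublattice of the kernel that is dense on almost every sparse set of coordinates.
Second, we show that the $0$-$1$ vectors on polylogarithmically many such sets cover, modulo the sublattice, almost all of a Gaussian measure with some uncontrolled center.
Third, we use the remaining coordinates to move this center to the desired place.

\subsection{Related works}
\paragraph{Explicit functions.}
If the coefficients of a quadratic $g$ are given, Problem~\ref{prob:CS} amounts to finding the bipartition of a balanced signed graph in the sense of Harary~\cite{Harary}.
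See Crama~\cite{Crama} for related recognition problems.
We are not aware of an earlier superlinear oracle lower bound for Problem~\ref{prob:CS} on quadratic functions.

\paragraph{Cut queries.}
Liao and Chakrabarty~\cite{LC} find a spanning forest with $\Order(n)$ expected cut queries, and remark on the difficulty caused by weights of arbitrary signs.
Our instances have signs that can be removed by an SD-transformation.
Adversaries that perturb weights within the kernel of the queries are due to Graur et al.~\cite{GPRW}.
For minimum cut they give linear bounds, and Lee~\cite{Lee} showed that nearly linearly many queries always certify the minimum cut value.
Plevrakis, Ragavan and Weinberg~\cite{PRW} used such adversaries for maximum cut, obtaining $\Omega(n)$ for approximation beyond $1/2$ and $\Omega(n^2)$ for the exact value.
These perturbations produce weighted graphs.

\paragraph{Integer points.}
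Kuperberg, Lovett and Peled~\cite{KLP} find $0$-$1$ solutions of linear systems by a local limit theorem.
They assume symmetry, and need polynomially more variables than equations.
Our system is chosen by the algorithm, so neither is available.
We rely instead on the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RS}, on Gaussian smoothing as in~\cite{MR}, and on the uncrossing behind the canonical filtration of a lattice~\cite{Grayson}.
The repeated density increment in Lemma~\ref{lem:absorb} was suggested by the work of Alon, Linial and Meshulam on additive bases~\cite{ALM}.
Lemma~\ref{lem:move} resembles the Gaussian-preserving walk of~\cite{LSS}, and the proof of~\eqref{eq:l1} follows an argument of Cohen and Peng~\cite{CP}.

\subsection{Organization}
Section~\ref{sec:pre} collects notation and known facts.
Section~\ref{sec:kernel} proves the rounding theorem, starting from a key lemma on lattices.
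Section~\ref{sec:CS} derives the lower bound and gives the algorithms.
Section~\ref{sec:concl} lists the remaining questions.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary: quadratic functions and lattices}\label{sec:pre}
\subsection{Canonical sets of a quadratic function}
The {\em sign vector} $x\in\{\pm1\}^V$ of $X\subseteq V$ has $x_v=-1$ exactly for $v\in X$.
Let $s$ and $t$ be the sign vectors of $S$ and $T$.
For $f$ as in~\eqref{eq:quad} and disjoint $X,Y$, we have $\Phi_f(X,Y)=\sum_{u\in X,v\in Y}w_{uv}$.
Complementing a variable changes the signs of the quadratic terms containing it.
This gives the following special case of the characterization in~\cite{NYKY}.

\begin{observation}\label{obs:quad}
Let $f$ be a quadratic submodular function and $g=f\circ\sigma_S$.
Then $g\circ\sigma_T$ is quadratic, with $s_us_vt_ut_vw_{uv}$ in place of $w_{uv}$.
Hence $T$ is a canonical set if and only if $S\symmdiff T$ is a union of components of $G_f$.
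\end{observation}

\subsection{Lattices}
For $U\subseteq F$, we regard $\R^U$ as a coordinate subspace of $\R^F$.
We write $\chi_e$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $U+e$ for $U\cup\{e\}$.
Lattices need not have full rank.
The determinant $\det\Lambda$ and the dual $\Lambda^*$ are taken within $\spn\Lambda$, and $\det\{0\}=1$.
A sublattice of $\Z^F$ has determinant at least $1$, and only finitely many have determinant below a given bound.

We use two standard inequalities (see e.g.,~\cite{Grayson,RS}).
For sublattices $M,M'\subseteq\Lambda$ and $P\subseteq\Lambda^*$,
\begin{align}
 \det(M\cap M')\det(M+M')&\le\det M\det M', \label{eq:uncross}\\
 \det(\Lambda\cap P^\perp)&\le\det\Lambda\det P, \label{eq:dual}
\end{align}
where $\rank(\Lambda\cap P^\perp)=\rank\Lambda-\rank P$.
For $\Lambda$ of rank $r$, any vector $x$ and $\theta>0$, Poisson summation gives
\begin{equation}\label{eq:poisson}
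 \sum_{z\in\Lambda}\exp\Bigl(-\frac{\|z+x\|^2}{2\theta^2}\Bigr)
 =(1\pm\epsilon)\frac{(2\pi\theta^2)^{r/2}}{\det\Lambda}
  \exp\Bigl(-\frac{\dist(x,\spn\Lambda)^2}{2\theta^2}\Bigr),
\end{equation}
where $\epsilon=\sum_{v\in\Lambda^*\setminus\{0\}}\exp(-2\pi^2\theta^2\|v\|^2)$.

\begin{theorem}[Reverse Minkowski theorem~\cite{RS}]\label{thm:RM}
If every sublattice of a lattice $\Gamma$ of rank $r\ge1$ has determinant at least $1$, then
\[
 \sum_{v\in\Gamma\setminus\{0\}}\exp\bigl(-100\pi(\log r+2)^2\|v\|^2\bigr)\le\frac12 .
\]
\end{theorem}

\subsection{Probabilistic inequalities}
Let $F(p)$ denote a random subset containing each element of $F$ independently with probability $p$.

\begin{proposition}\label{prop:prob}
The following hold.
\begin{enumerate}
\item[(i)] {\rm(Matrix Chernoff bound~\cite{Tropp})}
Let $a_e\in\R^D$ $(e\in F)$ satisfy $\sum_e a_ea_e^\top=I$ and $\|a_e\|^2\le\epsilon$, and let $0<\zeta<1$.
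Then $(1-\zeta)pI\preceq\sum_{e\in F(p)}a_ea_e^\top\preceq(1+\zeta)pI$, except with probability at most $2D\exp(-\zeta^2p/(3\epsilon))$.
\item[(ii)] {\rm(Symmetrization and contraction~\cite{LT})}
For independent $\xi_e\in[-1,1]$, a bounded nonempty $A\subseteq\R^F$, and a uniform $\varepsilon\in\{\pm1\}^F$,
\[
 \Ex\sup_{v\in A}\sum_e(\xi_e-\Ex\xi_e)|v_e|\le2\,\Ex\sup_{v\in A}\langle\varepsilon,v\rangle .
\]
\item[(iii)] {\rm(Hypercontractivity~\cite{OD})}
A polynomial $Q$ of degree at most $2$ in independent uniform signs satisfies $\Ex Q^{2k}\le(2k)^{2k}(\Ex Q^2)^k$ for every integer $k\ge1$.
\end{enumerate}
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Rounding within a kernel}\label{sec:kernel}
In this section, $E$ is a set of $N$ elements, where $N$ exceeds an absolute constant, and $B\in\{0,\pm1\}^{d\times E}$ with $1\le d\le N$.
We put
\[
 \ell=\ln N,\qquad p_0=\ell^{-32},\qquad p_1=\ell^{-30},\qquad q=\ell^{-10},\qquad \kappa=\ell^{-7}.
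\]
The symbol $\eta$ stands for a quantity of size $\exp(-\Omega(\ell^2))$, which may differ between occurrences.
In particular, it absorbs polynomial factors in $N$.
All implied constants are absolute.

For $F\subseteq E$ and a lattice $\Lambda\subseteq\Z^F$, let $L$ be the orthogonal complement of $\spn\Lambda$ in $\R^F$, and let $\Pi$ be the orthogonal projection onto $L$.
For $e\in F$ and $U\subseteq F$, put
\[
 a_e=\Pi\chi_e,\qquad \Sigma_U=\sum_{e\in U}a_ea_e^\top,\qquad \Lambda_U=\Lambda\cap\Z^U .
\]
We view $\Sigma_U$ as an operator on $L$, so that $\Sigma_F=I$.
Note that $\spn\Lambda_U=\R^U\cap\spn\Lambda$.

\subsection{Key lemma}\label{sec:key}
For a lattice $M$, let $\omega(M)=\ln\det M-3\rank M$.
We say that $U\subseteq F$ is {\em dense} if $\Z^U+\Lambda=\Z^F$ and $\omega(M)\ge\omega(\Lambda_U)$ for every sublattice $M\subseteq\Lambda_U$.

\begin{lemma}\label{lem:key}
There are $F\subseteq E$ and a lattice $\Lambda\subseteq\Z^F\cap\ker B$ such that
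\begin{enumerate}
\item[(a)] $|E\setminus F|\le8d\ell^{33}$,
\item[(b)] $\|a_e\|^2\le6p_0$ for every $e\in F$, and
\item[(c)] $F(q)$ is dense with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a lattice $\Lambda\subseteq\Z^F$, a set $U\subseteq F$ and $e\in F\setminus U$, define
\begin{align*}
 \varphi_\Lambda(U)&=\ln\det\Lambda_U+|U|-\rank\Lambda_U\ \ge0,\\
 h_\Lambda(e|U)&=\min\{\dist(w,\spn\Lambda_U)\mid w\in\Lambda_{U+e},\ w(e)\ne0\}\ \in[1,\infty].
\end{align*}
The increment $\varphi_\Lambda(U+e)-\varphi_\Lambda(U)$ is $1$ if $h_\Lambda(e|U)=\infty$, and is $\ln h_\Lambda(e|U)$ otherwise.
The value $h_\Lambda(e|U)$ does not increase when $U$ or $\Lambda$ grows.
If it is less than $2$, then a minimizing $w$ has $w(e)=\pm1$.
Call $U$ {\em sufficient} if $h_\Lambda(e|U)<2$ for all $e\in F\setminus U$.
Then $\Z^U+\Lambda=\Z^F$, and all supersets of $U$ are sufficient.

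Choose $F\subseteq E$ and $\Lambda\subseteq\Z^F\cap\ker B$ to minimize
\[
 \Psi(F,\Lambda)=\Ex\varphi_\Lambda(F(p_0))+\Ex\varphi_\Lambda(F(p_1))+\frac{p_0}{4}|E\setminus F| .
\]
The minimum exists since $\Psi\ge p_0^N\ln\det\Lambda$.

\medskip\noindent{\em Step 1: proof of (a).}
Consider the pair $(E,\Z^E\cap\ker B)$.
Apply~\eqref{eq:dual} to $\Z^U$ and the lattice generated by a maximal independent set of rows of $B$ restricted to $U$.
Each row has length at most $\sqrt N$, so $\varphi(U)\le d(1+\ell/2)$ for this pair.
Hence the minimizer satisfies $\Psi\le2d\ell$, which gives~(a).

\medskip\noindent{\em Step 2: proof of (b).}
Fix $e\in F$ and let $U=F(p_0)\setminus\{e\}$.
Comparing $(F,\Lambda)$ with $(F\setminus\{e\},\Lambda_{F\setminus\{e\}})$ gives $\Ex[\varphi_\Lambda(U+e)-\varphi_\Lambda(U)]\le1/4$.
Thus
\begin{equation}\label{eq:h}
 \Pr[h_\Lambda(e|U)\ge2]\le\frac1{4\ln2}<\frac12 .
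\end{equation}
Also $\Ex[a_e^\top\Sigma_Ua_e]\le p_0\|a_e\|^2$.
So some $U$ has both $h_\Lambda(e|U)<2$ and $a_e^\top\Sigma_Ua_e\le2p_0\|a_e\|^2$.
The first condition gives $u\in\R^U$ with $\chi_e-u\in\spn\Lambda$ and $\|u\|^2<3$.
Then $\|a_e\|^2=\sum_{i\in U}u_i\langle a_i,a_e\rangle\le\sqrt{6p_0}\,\|a_e\|$, which gives~(b).

The set $F(p_1)$ can be coupled to contain $\lfloor\ell^2\rfloor$ independent copies of $F(p_0)$.
By~\eqref{eq:h} and a union bound, it is sufficient with probability at least $1-\eta$.

\medskip\noindent{\em Step 3: a measure of non-density.}
By~\eqref{eq:uncross},
\begin{equation}\label{eq:omega}
 \omega(M\cap M')+\omega(M+M')\le\omega(M)+\omega(M').
\end{equation}
Hence $\omega$ has a largest minimizer $M(U)$ among the sublattices of $\Lambda_U$, and $M(U)\subseteq M(U')$ whenever $U\subseteq U'$.
Minimality also gives $M(U)=\Lambda_U\cap\spn M(U)$.
Put
\begin{gather*}
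 \df(U)=\omega(\Lambda_U)-\omega(M(U)),\qquad
 k(U)=\rank\Lambda_U-\rank M(U),\\
 \psi(U)=\df(U)+k(U).
\end{gather*}
Then $0\le\psi(U)\le\ln\det\Lambda_U\le\varphi_\Lambda(U)$.
If $U$ is sufficient and $\psi(U)<1$, then $M(U)=\Lambda_U$ and $U$ is dense.

Let $U$ be sufficient and $e\notin U$.
Write $M=M(U)$, $h=h_\Lambda(e|U)$ and $\delta_e=\psi(U)-\psi(U+e)$.
We claim that $\df(U+e)\le\df(U)$ and $\delta_e\ge0$.
We also claim that if $\delta_e<\ln2$, then there is $w_e\in\Lambda_{U+e}$ with
\begin{equation}\label{eq:we}
 w_e(e)=1,\qquad \dist(w_e,\spn M)=h\exp(\delta_e).
\end{equation}
Note that $\omega(\Lambda_{U+e})=\omega(\Lambda_U)+\ln h-3$.

Case i) Suppose that $M(U+e)\subseteq\Z^U$.
Then $M(U+e)=M$.
So $\df$ decreases by $3-\ln h$ and $k$ increases by $1$, and hence $\delta_e>1$.

Case ii) Otherwise, write $M(U+e)=M'+\Z w$, where $M'=M(U+e)\cap\Z^U\supseteq M$ and $w(e)\ge1$.
Let $h'=\dist(w,\spn M')$, so that $h'\ge w(e)h$.
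Then
\begin{align*}
 \df(U)-\df(U+e)&=\omega(M')-\omega(M)+\ln(h'/h)\ \ge0,\\
 k(U)-k(U+e)&=\rank M'-\rank M\ \ge0 .
\end{align*}
If $\delta_e<\ln2$, then the ranks agree and hence $M'=M$.
Thus $h'/h=\exp(\delta_e)<2$ and $w(e)=1$. This proves the claims.

\medskip\noindent{\em Step 4: non-density decreases quickly.}
We show that every sufficient $U$ satisfies
\begin{equation}\label{eq:drift}
 \sum_{e\in F\setminus U}\delta_e\ge\frac{\psi(U)}{36p_1}.
\end{equation}
Let $Y=\{e\in F\setminus U\mid\delta_e<\ln2\}$ and $k=k(U)$.
We compare $\Lambda$ with its sublattice
\[
 \Lambda'=M+\sum_{e\in Y}\Z w_e .
\]
For $e\in Y$, write the component of $w_e$ orthogonal to $M$ as $y_e+v_e$, where $y_e\perp\Lambda_U$ and $v_e\in\spn\Lambda_U$.
By~\eqref{eq:we}, $\|v_e\|^2\le4(\exp(2\delta_e)-1)\le18\delta_e$.

Fix $R\subseteq F$, and put $Q=U\cup R$, $b=|R\setminus(U\cup Y)|$ and $\delta(R)=\sum_{e\in R\setminus U}\delta_e$.
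Let $G_y$ and $G_v$ be the Gram matrices of $(y_e)_{e\in R\cap Y}$ and $(v_e)_{e\in R\cap Y}$.
Since $y_e$ agrees with $\chi_e$ outside $U$, we have $G_y\succeq I$.
Moreover,
\begin{align*}
 \det\Lambda'_Q&=\det M\cdot\det(G_y+G_v)^{1/2},\\
 \det\Lambda_Q&\ge\det\Lambda_{U\cup(R\cap Y)}=\det\Lambda_U\cdot(\det G_y)^{1/2}.
\end{align*}
Using $\ln\det(G_y+G_v)\le\ln\det G_y+\tr G_v$, we obtain
\[
 \ln\det\Lambda'_Q-\ln\det\Lambda_Q\le-\df(U)-3k+9\sum_{e\in R\cap Y}\delta_e .
\]
The ranks of these two lattices differ by $k+b$, and each of the $b$ elements has $9\delta_e\ge3$. Hence
\begin{equation}\label{eq:Q}
 \omega(\Lambda'_Q)-\omega(\Lambda_Q)\le-\df(U)+9\delta(R).
\end{equation}

Let $\rho=\varphi_{\Lambda'}-\varphi_\Lambda$. For any $X\subseteq F$,
\[
 \rho(X)=\omega(\Lambda'_X)-\omega(\Lambda_X)-2(\rank\Lambda_X-\rank\Lambda'_X).
\]
We have $\Lambda'_R=\Lambda'_Q\cap\Lambda_R$, and $\df(Q)\le\df(U)$ by Step~3.
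So~\eqref{eq:omega} and~\eqref{eq:Q} give, for every $R$,
\begin{align*}
 \rho(R)&\le\omega(\Lambda'_Q)-\omega(\Lambda'_Q+\Lambda_R)\\
 &\le\omega(\Lambda'_Q)-\omega(\Lambda_Q)+\df(Q)\le9\delta(R).
\end{align*}
If $R$ is sufficient, we can say more.
Add the elements of $Q\setminus R$ to $R$ one at a time.
Each increment of $\varphi_\Lambda$ is $\ln h_\Lambda<\ln2$, while that of $\varphi_{\Lambda'}$ is either $1$ or $\ln h_{\Lambda'}\ge\ln h_\Lambda$.
Thus, by~\eqref{eq:Q},
\[
 \rho(R)\le\rho(Q)\le-\psi(U)+9\delta(R).
\]
Since $F(p_1)$ is sufficient with probability at least $1/2$, the choice of $(F,\Lambda)$ yields
\[
 0\le\Psi(F,\Lambda')-\Psi(F,\Lambda)\le-\frac{\psi(U)}2+9(p_0+p_1)\sum_{e\in F\setminus U}\delta_e ,
\]
and~\eqref{eq:drift} follows.

\medskip\noindent{\em Step 5: proof of (c).}
Fix a sufficient $U_0$, and let $U=U_0\cup F(p)$. By~\eqref{eq:drift},
\[
 \frac{d}{dp}\Ex\psi(U)=-\frac1{1-p}\,\Ex\sum_{e\notin U}\bigl(\psi(U)-\psi(U+e)\bigr)\le-\frac{\Ex\psi(U)}{36p_1}.
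\]
At $p=\ell^{-28}$, this gives $\Ex\psi(U)\le\psi(U_0)\exp(-\ell^2/36)$.
Now let $U_0$ be an independent copy of $F(p_1)$.
It is sufficient with probability at least $1-\eta$, and $\Ex\psi(U_0)\le\Psi\le2N\ell$.
Hence $U$ is sufficient with $\psi(U)<1$, except with probability $\eta$.
This property passes to supersets by Step~3, and $p_1+p\le q$. This proves~(c).
\end{proof}

\subsection{Discrete Gaussians on a grid}
For $m\in\R^U$ and $\theta>0$, let $P_{m,\theta}$ be the probability measure on $\Z^U$ proportional to $\exp(-\|z-m\|^2/(2\theta^2))$.
It is a product measure.
If $\theta\ge\ell$ and $|U|\le N$, then~\eqref{eq:poisson} for the lattice $\Z$ gives
\begin{equation}\label{eq:norm}
 P_{m,\theta}(z)=(1\pm\eta)(2\pi\theta^2)^{-|U|/2}\exp\bigl(-\|z-m\|^2/(2\theta^2)\bigr).
\end{equation}
We omit $\theta$ when it is fixed.

\begin{lemma}\label{lem:1D}
Let $m\in\R$ and $A\subseteq\Z$.
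\begin{enumerate}
\item[(i)] For $y\in[0,1]$, we have $P_{m+y}(A+\{0,1\})\ge P_m(A)$.
\item[(ii)] If $\ell^2\le\theta\le4\ell^2$ and $A\subseteq[m-\theta\ell,m+\theta\ell]$, then
$P_{m+1/2}(A+\{0,1\})\ge P_m(A)^{1-\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ratio $P_{m+y}(k)/P_m(k)$ is proportional to $\exp(yk/\theta^2)$.
So $P_m$, $P_{m+y}$ and $P_{m+1}$ are stochastically ordered.
The last is the first shifted by one.
Thus the quantile coupling of $k\sim P_m$ and $k'\sim P_{m+y}$ satisfies $k\le k'\le k+1$.

(ii) The maximal intervals of $A$ remain disjoint after adding $\{0,1\}$, and $\alpha\mapsto\alpha^{1-\kappa}$ is subadditive.
So we may assume that $A=\{i,\dots,j\}$.
Let $\alpha=P_m(A)$, which is at least $\exp(-\ell^2)$ by~\eqref{eq:norm}, and let $\tau=1/(2\theta^2)$.

Passing from $P_m$ to $P_{m+1/2}$ divides the odds of the event $\{k<i\}$ by at least $\exp(\tau)\ge1+\tau$.
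The complementary event has $P_m$-probability at least $\alpha$.
Hence $P_{m+1/2}(k<i)\le P_m(k<i)/(1+\tau\alpha)$.
Symmetrically,
\[
 P_{m+1/2}(k>j+1)=P_{m-1/2}(k>j)\le P_m(k>j)/(1+\tau\alpha).
\]
Therefore
\[
 P_{m+1/2}(A+\{0,1\})\ge1-\frac{1-\alpha}{1+\tau\alpha}\ge\alpha\Bigl(1+\frac{\tau(1-\alpha)}2\Bigr).
\]
On the other hand, the inequality $x\le(1+x)(1-\exp(-x))$ at $x=\ln(1/\alpha)\le\ell^2$ gives
\[
 \alpha^{-\kappa}\le1+2\kappa\ln(1/\alpha)\le1+2\kappa(1+\ell^2)(1-\alpha).
\]
The claim follows since $2\kappa(1+\ell^2)\le\tau/2$ for large $N$.
\end{proof}

Part (ii) can fail for sets far from the center.
We avoid this difficulty by letting the center depend on the set.

\begin{lemma}\label{lem:expand}
Let $|U|\le N$, $\ell^2\le\theta\le4\ell^2$ and $A\subseteq\Z^U$. Then
\[
 \sup_mP_m(A+\{0,1\}^U)\ge(1-\eta)\Bigl(\sup_mP_m(A)\Bigr)^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\beta=\sup_mP_m(A)$, and choose $m$ with $P_m(A)\ge(1-\exp(-\ell^2))\beta$.
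If $\pm(z_e-m_e)>\theta\ell$, then $P_m(z)\le2\exp(-\ell^2/2)P_{m\pm\theta\ell\chi_e}(z)$ by~\eqref{eq:norm}.
Summing over $z\in A$, over $e$ and over both signs shows that
\[
 A'=\{z\in A\mid\|z-m\|_\infty\le\theta\ell\}
\]
has $P_m(A')\ge(1-\eta)\beta$.

Write $P$ for $P_m$ and $P'$ for the measure centered at $m+(1/2,\dots,1/2)$, and use the same letters for their marginals.
We prove $P'(A'+\{0,1\}^U)\ge P(A')^{1-\kappa}$ for every subset $A'$ of the above box, by induction on $|U|$.
The case $U=\emptyset$ is trivial.
Otherwise, let $A'_k$ be the slice where the last coordinate is $k$, and put $\phi(k)=P(A'_k)^{1-\kappa}$.
The induction hypothesis and Lemma~\ref{lem:1D}(ii) give
\begin{align*}
 P'(A'+\{0,1\}^U)&\ge\sum_kP'(k)\max\{\phi(k),\phi(k-1)\}\\
 &=\int_0^\infty P'(\{\phi>x\}+\{0,1\})\,dx\\
 &\ge\int_0^\infty P(\phi>x)^{1-\kappa}\,dx\\
 &\ge\Bigl(\sum_kP(k)\phi(k)^{1/(1-\kappa)}\Bigr)^{1-\kappa}=P(A')^{1-\kappa}.
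\end{align*}
The last inequality is Minkowski's inequality in $L^{1/(1-\kappa)}(P)$.
\end{proof}

\subsection{Gaussians modulo the lattice}
Fix $F$ and $\Lambda$ as in Lemma~\ref{lem:key}.
Call $\cA\subseteq\Z^F$ {\em periodic} if $\cA+\Lambda=\cA$.
For a positive definite operator $\Theta$ on $L$, let $\mathcal N_\Theta$ be the density of the centered Gaussian on $L$ with covariance $\Theta$ (the constant $1$ if $L=\{0\}$).
For $\mu\in L$ and periodic $\cA$, define
\[
 \gamma_{\mu,\Theta}(\cA)=\frac1{\det\Lambda}\sum_{x\in\cA/\Lambda}\mathcal N_\Theta(\Pi x-\mu),
 \qquad
 \beta_\Theta(\cA)=\sup_{\mu\in L}\gamma_{\mu,\Theta}(\cA).
\]
A wider Gaussian is a mixture of translates of a narrower one. Hence
\begin{equation}\label{eq:mono}
 \Theta\succeq\Theta'\quad\text{implies}\quad\beta_\Theta(\cA)\le\beta_{\Theta'}(\cA).
\end{equation}

\begin{lemma}\label{lem:transfer}
If $U$ is dense and $\theta\ge\ell^2$, then every periodic $\cA$ satisfies
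\[
 \sup_{m\in\R^U}P_{m,\theta}(\cA\cap\Z^U)=(1\pm\eta)\,\beta_{\theta^2\Sigma_U}(\cA).
\]
\end{lemma}

\begin{proof}
By density and~\eqref{eq:dual}, every sublattice $P\subseteq\Lambda_U^*$ has $\det P\ge\exp(-3\rank P)$.
Theorem~\ref{thm:RM} applied to $\exp(3)\Lambda_U^*$ gives
\[
 \sum_{v\in\Lambda_U^*\setminus\{0\}}\exp(-C\ell^2\|v\|^2)\le\frac12
\]
for an absolute constant $C$.
Raising each term to the power $2\pi^2\theta^2/(C\ell^2)=\Omega(\ell^2)$ shows that~\eqref{eq:poisson} holds for $\Lambda_U$ with $\epsilon\le\eta$.

Since $\Z^U+\Lambda=\Z^F$, we have $\Pi\R^U=L$ and $\rank\Lambda_U=|U|-\dim L$.
For $u\in\R^U$,
\[
 \dist(u,\spn\Lambda_U)^2=(\Pi u)^\top\Sigma_U^{-1}(\Pi u).
\]
Adding an element $e$ to $U$ multiplies both $(\det\Lambda_U)^2$ and $\det\Sigma_U$ by $1+a_e^\top\Sigma_U^{-1}a_e$.
Continuing up to $F$, we obtain $\det\Lambda_U=\det\Lambda\cdot(\det\Sigma_U)^{1/2}$.

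Each class $x+\Lambda$ meets $\Z^U$ in exactly one coset of $\Lambda_U$.
By~\eqref{eq:poisson},~\eqref{eq:norm} and the identities above, this coset has $P_{m,\theta}$-measure
$(1\pm\eta)\,\mathcal N_{\theta^2\Sigma_U}(\Pi x-\Pi m)/\det\Lambda$.
Sum over the classes and take the supremum over $m$.
\end{proof}

From now on, let $J=\lceil\ell^9\rceil$, $\lambda^2=4\ell^4q$ and $\gamma_\mu=\gamma_{\mu,\lambda^2I}$.
Call $U$ {\em good} if it is dense and $(1-q)qI\preceq\Sigma_U\preceq(1+q)qI$.
By Lemma~\ref{lem:key} and Proposition~\ref{prop:prob}(i), $F(q)$ is good with probability at least $1-\eta$, since $q^3/p_0=\ell^2$.

\begin{lemma}\label{lem:absorb}
Let $W$ be a union of $J$ disjoint good sets $U_1,\dots,U_J$.
Then there is $u\in[0,1]^W$ with $\gamma_{\Pi u}(\Lambda+\{0,1\}^W)\ge1-\eta$.
Moreover, $\gamma_\mu(\Z^F)\le1+\eta$ for every $\mu\in L$.
\end{lemma}

\begin{proof}
For $1\le j\le J$, let $\theta_j^2=16\ell^4\bigl(\frac{1-q}{1+q}\bigr)^j$, which lies in $[8\ell^4,16\ell^4]$.
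Put $\Theta_j=\theta_j^2\Sigma_{U_j}$ and $\Theta_{J+1}=\lambda^2I$. Then
\[
 \Theta_1\succeq\Theta_2\succeq\dots\succeq\Theta_{J+1}\succeq\ell^4\Sigma_{U_1}.
\]
The last relation,~\eqref{eq:mono} and Lemma~\ref{lem:transfer} prove the second claim.

Let $\cA_0=\Lambda$ and $\cA_j=\cA_{j-1}+\{0,1\}^{U_j}$, and put $\Delta_j=-\ln\beta_{\Theta_{j+1}}(\cA_j)$.
Since $0\in\Lambda$, Lemma~\ref{lem:transfer} and~\eqref{eq:norm} give $\Delta_0\le N^2$.
Apply Lemma~\ref{lem:expand} to $\cA_{j-1}\cap\Z^{U_j}$, and use Lemma~\ref{lem:transfer} on both sides.
Together with~\eqref{eq:mono}, this gives
\[
 \Delta_j\le-\ln\beta_{\Theta_j}(\cA_j)\le(1-\kappa)\Delta_{j-1}+\eta .
\]
As $\kappa J\ge\ell^2$, we get $\Delta_J\le\eta$.
Thus $\gamma_\mu(\cA_J)\ge1-\eta$ for some $\mu$.
Finally, replace $\mu$ by its nearest point in the convex set $\Pi[0,1]^W$.
This does not increase its distance to any point of $\Pi\cA_J$, and so does not decrease $\gamma_\mu(\cA_J)$.
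\end{proof}

\begin{lemma}\label{lem:move}
For periodic $\cA$, $\mu\in L$, $W\subseteq F$ and $u\in[0,1]^W$,
\[
 \gamma_{\mu+\Pi u}(\cA+\{0,1\}^W)\ge(1-\eta)\,\gamma_\mu(\cA).
\]
\end{lemma}

\begin{proof}
Since $\eta$ absorbs a factor $N$, it suffices to treat $W=\{e\}$.
The claim is trivial if $a_e=0$.
Otherwise, $\Z^F/\Lambda$ is partitioned into infinite lines $\{x+k\chi_e\mid k\in\Z\}$.
On each line, $\gamma_\mu$ has the form $C\exp(-(k-m)^2/(2\theta^2))$, where $\theta=\lambda/\|a_e\|\ge\ell$ by Lemma~\ref{lem:key}(b).
Replacing $\mu$ by $\mu+u_ea_e$ keeps $C$ and replaces $m$ by $m+u_e$.
Apply Lemma~\ref{lem:1D}(i) and~\eqref{eq:norm} on each line.
\end{proof}

\subsection{A rounding theorem}
\begin{theorem}\label{thm:round}
Let $F$ and $\Lambda$ be as in Lemma~\ref{lem:key}.
With probability $1-o(1)$ as $N\to\infty$, the set $W=F(1/2)$ has the following property.
For every $y\in\spn\Lambda$ that is integral on $F\setminus W$, there is $z\in\Lambda$ that agrees with $y$ on $F\setminus W$ and satisfies $\|z-y\|_\infty\le9/8$.
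\end{theorem}

\begin{proof}
Put each $e\in F$ independently into at most one of the sets $U_1,\dots,U_{2J},W_3$, with probability $q$ for each $U_j$ and $1/2-2Jq$ for $W_3$.
Let $W_1=\bigcup_{j\le J}U_j$ and $W_2=\bigcup_{j>J}U_j$.
Then $W=W_1\cup W_2\cup W_3$ is distributed as $F(1/2)$, and all $U_j$ are good with probability at least $1-\eta$.

We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:l1}
 \sum_{e\in W_1\cup W_2}|v_e|\le\frac18\sum_{e\in W_3}|v_e|\qquad\text{for all }v\in L.
\end{equation}
Let $\xi_e$ be $1$ on $W_1\cup W_2$, be $-1/8$ on $W_3$, and be $0$ elsewhere.
Since $Jq=o(1)$, we have $\Ex\xi_e\le-1/20$.
For $v\in L$, we have $\langle\varepsilon,v\rangle=\langle\Pi\varepsilon,v\rangle$.
Thus Proposition~\ref{prop:prob}(ii) gives
\[
 \Ex\sup_{v\in L,\ \|v\|_1\le1}\sum_e(\xi_e-\Ex\xi_e)|v_e|
 \le2\,\Ex\max_e|\langle a_e,\varepsilon\rangle|=\Order(\sqrt{p_0\ell}),
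\]
where the last step uses Lemma~\ref{lem:key}(b) and Hoeffding's inequality.
By Markov's inequality, the supremum is at most $1/20$ with probability $1-o(1)$, and then~\eqref{eq:l1} holds.
By comparing support functions,~\eqref{eq:l1} is equivalent to
\begin{equation}\label{eq:zono}
 \Pi[-1,1]^{W_1\cup W_2}\subseteq\Pi[-1/8,1/8]^{W_3}.
\end{equation}

Suppose that these events occur.
Take $u_1\in[0,1]^{W_1}$ and $u_2\in[0,1]^{W_2}$ from Lemma~\ref{lem:absorb}.
Given $y$, change it to $\lfloor y\rfloor+u_1+u_2$ on $W_1\cup W_2$.
Each of these coordinates moves by at most $1$.
By~\eqref{eq:zono}, we can return to a point $y'\in\spn\Lambda$ by moving each coordinate of $W_3$ by at most $1/8$.
Write
\[
 y'=b+u_1+u_2+u_3,\qquad b\in\Z^F,\quad u_3\in[0,1)^{W_3},
\]
and let $\mu=\Pi(b+u_1+u_3)=-\Pi u_2$.

The measures satisfy $\gamma_{\nu+\Pi b}(b+\cA)=\gamma_\nu(\cA)=\gamma_{-\nu}(-\cA)$.
Hence, by Lemmas~\ref{lem:absorb} and~\ref{lem:move}, both
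\[
 b+\Lambda+\{0,1\}^{W_1\cup W_3}\qquad\text{and}\qquad\Lambda-\{0,1\}^{W_2}
\]
have $\gamma_\mu$-measure at least $1-\eta$.
Since $\gamma_\mu(\Z^F)\le1+\eta$, they intersect.
Thus $b+\{0,1\}^W$ contains a point $z\in\Lambda$.
It differs from $y$ by at most $1$ on $W_1\cup W_2$, by at most $9/8$ on $W_3$, and not at all elsewhere.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Finding a canonical set}\label{sec:CS}
\subsection{Lower bound for unweighted graphs}
\begin{theorem}\label{thm:lower}
Let $1\le c\le n$.
Suppose that a deterministic algorithm solves Problem~\ref{prob:CS} for every $f=\cut_H-|E(H)|/2$, where $H$ is a simple graph on $V$ with at most $c$ components.
Then it makes $\Omega(cn/\log^{33}n)$ oracle calls in the worst case.
\end{theorem}

\begin{proof}
Let $n$ be large, $E=\binom V2$, $N=|E|$, $\ell=\ln N$ and $d=\lfloor cn/(200\ell^{33})\rfloor$.
Assume that the algorithm always makes fewer than $d$ calls.
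Answer $0$ to its calls until it halts or has made $d$ calls.
List the queried sets, together with the output $T$ if it halts, and pad the list to $X_1,\dots,X_d$.
Let $B$ have entries $x^i_ux^i_v$, where $x^i$ is the sign vector of $X_i$.
Take $F$ and $\Lambda$ from Lemma~\ref{lem:key}, so that $|E\setminus F|\le cn/25$.

Call a vertex {\em exceptional} if it lies in more than $n/4$ pairs of $E\setminus F$.
There are at most $8c/25<c/2$ such vertices.
Any two other vertices have at least $n/2-2$ common neighbors in the graph $(V,F)$.
For $W=F(1/2)$, they therefore have a common neighbor in $(V,F\setminus W)$, except with probability at most $(3/4)^{n/2-2}$.
Using also Proposition~\ref{prop:prob}(i), we can fix $W$ such that
\begin{itemize}
\item the graph $(V,F\setminus W)$ has at least one edge and at most $c$ components,
\item $\Sigma_W\succeq I/4$, and
\item $W$ has the property in Theorem~\ref{thm:round}.
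\end{itemize}

Choose $s\in\{\pm1\}^V$ uniformly at random, and write $s_e=s_us_v$ for $e=uv$.
Define $y^0,r\in\R^F$ by
\[
 (y^0_e,\,r_e)=\begin{cases}
  \bigl(s_e/2,\ \langle a_e,\Sigma_W^{-1}\Pi y^0\rangle\bigr)&\text{if }e\in W,\\
  (s_e,\ 0)&\text{if }e\in F\setminus W.
 \end{cases}
\]
Then $\Pi r=\Pi y^0$, so $y=y^0-r$ lies in $\spn\Lambda$.
Each $r_e$ is a polynomial of degree at most $2$ in $s$.
The products $s_e$ are orthonormal, so
\[
 \Ex r_e^2\le\sum_{i\in F}\langle\Sigma_W^{-1}a_e,a_i\rangle^2=\|\Sigma_W^{-1}a_e\|^2\le96p_0 .
\]
Proposition~\ref{prop:prob}(iii) with $k=\lceil\ell\rceil$ gives $\Pr[|r_e|>1/8]\le(256k^2\cdot96p_0)^k\le N^{-2}$.
Fix $s$ with $\|r\|_\infty\le1/8$, and round $y$ to $z\in\Lambda$ by Theorem~\ref{thm:round}.

For $e\in W$, the integer $s_ez_e$ is within $5/4$ of $1/2$, and hence is $0$ or $1$.
It is $1$ on $F\setminus W$ and $0$ outside $F$.
Let $H$ be the simple graph with edge set $\{e\mid z_e\ne0\}$.
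It contains $F\setminus W$, so it has an edge and at most $c$ components.
Let $S$ be the set with sign vector $s$. Then
\[
 g(X)=\cut_H(X\symmdiff S)-\frac{|E(H)|}2=-\frac12\sum_{uv\in E}z_{uv}x_ux_v
\]
is a valid instance, and $Bz=0$ means that $g(X_i)=0$ for all $i$.
On this instance, the algorithm behaves as in the run above.
By assumption it halts within that run, and its output satisfies $g(T)=0$.
However, a canonical set $T$ has $\cut_H(T\symmdiff S)=0$ by Observation~\ref{obs:quad}, and hence $g(T)=-|E(H)|/2<0$.
This is a contradiction.
\end{proof}

\subsection{Nearly matching algorithms}
A {\em sum query} to a vector $\alpha\in\R^R$ returns $\alpha(Y)=\sum_{v\in Y}\alpha_v$ for a chosen $Y\subseteq R$.
If $\alpha(Y)\ne0$, repeated halving finds a nonzero entry in $Y$ with $\lceil\log_2|Y|\rceil$ queries, whatever the signs are.
The next lemma combines this with the parity checks of a BCH code.

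\begin{lemma}\label{lem:search}
Let $|R|\le n$. There is a deterministic procedure with the following behavior.
If $\alpha=0$, it reports so after $\Order(n)$ sum queries.
Otherwise, it returns a nonempty set $Z$ of nonzero entries, with their values, after $\Order(|Z|\log n)$ sum queries.
\end{lemma}

\begin{proof}
Let $b=\lceil\log_2(n+1)\rceil$, and label the elements $v\in R$ by distinct nonzero $\beta_v\in\mathrm{GF}(2^b)$.
The {\em tests of level $j$} are the $b$ sets $\{v\mid\text{the $i$-th bit of }\beta_v^j\text{ is }1\}$.
By the Vandermonde determinant, any $j$ or fewer columns of the incidence matrix of levels $1,\dots,j$ are independent over $\mathrm{GF}(2)$, and hence over $\R$.

Start with $Z=\emptyset$. In stage $j=1,\dots,\lceil n/b\rceil$, query the tests of level $j$.
While a test $Y$ of level at most $j$ has $\alpha(Y\setminus Z)\ne0$, find a nonzero entry in $Y\setminus Z$ by halving and add it to $Z$.
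The values $\alpha(Y\setminus Z)$ are obtained by subtraction.
If $|Z|\ge j$ at the end of the stage, return $Z$; the cost is at most $2b|Z|$.

If $\alpha$ has $p$ nonzero entries with $1\le p\le\lceil n/b\rceil$, then stage $p$ would find all of them, so the procedure returns by that stage.
Hence, if no stage returns, then $p=0$ or $p>n/b$.
In that case, query all entries and return the whole support, at a total cost of $\Order(n)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $f$ is a quadratic submodular function and $G_f$ has $c$ components.
Then Problem~\ref{prob:CS} is solved deterministically with $\Order(cn+n\log n)$ oracle calls, without knowing $c$.
It is also solved by a randomized algorithm with $\Order(n\log n)$ calls and error probability at most $1/n$.
\end{theorem}

\begin{proof}
Consider Algorithm~\ref{alg}.
It maintains that $U$ is connected in $G_f$, that $s_ut_u$ has a common value $\epsilon$ on $U$, and that $T\cap R=\emptyset$.
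By Observation~\ref{obs:quad},
\[
 \alpha_v=\epsilon s_v\sum_{u\in U}w_{uv},\qquad \alpha(Y)=\Phi_{g\circ\sigma_T}(U,Y).
\]
So a sum query costs four oracle calls, and $\alpha_v\ne0$ exactly when $v$ has a neighbor in $U$.
The update sets $t_v$ to the sign of $\alpha_v$, which preserves the invariant.
When $\alpha=0$, the set $U$ is a whole component.
Thus the output is canonical.
By Lemma~\ref{lem:search}, the successful searches cost $\Order(n\log n)$ in total, and the $c$ unsuccessful ones cost $\Order(n)$ each.

For the randomized algorithm, replace each search by $2\lceil\log_2n\rceil$ uniformly random sum queries, followed by one halving if some answer is nonzero.
A nonzero vector is missed with probability at most $n^{-2}$, and there are $n$ searches.
\end{proof}

\begin{Algorithm}\label{alg}{\normalfont\

\qquad Set $T:=\emptyset$ and $R:=V$.

\qquad While $R\ne\emptyset$,

\qquad\qquad Remove an arbitrary $u$ from $R$, and set $U:=\{u\}$.

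\qquad\qquad Repeat the following until the search reports $\alpha=0$.

\qquad\qquad\qquad Search $\alpha=(\Phi_{g\circ\sigma_T}(U,\{v\}))_{v\in R}$ by Lemma~\ref{lem:search}.

\qquad\qquad\qquad If $Z$ is returned, move it from $R$ to $U$, and add $\{v\in Z\mid\alpha_v<0\}$ to $T$.

\qquad Output $T$.
}\end{Algorithm}

\subsection{Remarks on Theorem~\ref{thm:lower}}
\paragraph{Minimization.}
In the proof, the output has value $0$, which is the average of $g$, while the minimum is $-|E(H)|/2$.
Hence the lower bound also holds for minimizing $g$ deterministically.
For these functions the canonical sets are exactly the minimizers, so the algorithms of Theorem~\ref{thm:upper} minimize them.

\paragraph{The additive constant.}
The constant lets the adversary answer before $|E(H)|$ is known.
It can be traded for a scale factor.
If the adversary answers $1/2$ instead of $0$, the same proof applies to the functions $\cut_H/|E(H)|$ for graphs $H$ with at least one edge.
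These are cut functions with no additive constant, in which all edges have the same unknown weight.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remark}\label{sec:concl}
For quadratic submodular functions, the deterministic cost of finding a canonical set is $n$ times the number of components of the inequality graph, up to a polylogarithmic factor.
We have not optimized the exponent $33$, and the correct logarithmic factor remains open.
Our proof does not cover the variant in which the graph is unweighted and its exact number of edges is also given.
Another question is how the deterministic complexity grows for submodular polynomials of higher degree.

\end{document}
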